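# Optimal Link Breaking in Averaging Networks Is Undecidable under Nearly Equal Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two finite-horizon attacks on continuous-time distributed averaging, both introduced by Khanafer, Touri, and Başar. In the first, an adversary breaks links subject to a budget at each instant. We let the cost of a link differ from one by an arbitrarily small amount, and prove that exact optimality is then undecidable. On one fixed network, no algorithm can tell from the initial state whether it is optimal to break the links that dissipate the most power, or whether any stationary attack is optimal. The case of exactly equal costs remains open. In the second attack, the adversary injects a signal of bounded power. We add an energy bound, a case those authors left open, and show that an explicitly initialized co-state iteration approaches the globally optimal utility at rate $O(1/N)$.

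## I. Introduction

Distributed averaging lets the nodes of a network compute the mean of their values by communicating only with their neighbors [1], [2]. Many estimation and coordination schemes depend on it, so it matters how an opponent would best disrupt it.

Khanafer, Touri, and Başar [3] posed this question as two optimal control problems. In Attack I, the adversary breaks up to $\ell$ links at each instant. They proposed a *potential-theoretic* rule: view the network as a resistive circuit, and break the links that dissipate the most power. The rule was extended to a game against a network designer in [4]. Etesami [5] showed by a counterexample that it need not be optimal. He also proved hardness of approximation for a discrete-time version in which the links are removed once and for all. That version can still be solved by enumeration. For the time-varying problem, one could therefore hope for a corrected description of the optimal attack, or at least for a test of when the rule is right.

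Here we show that no such test exists if link costs may deviate from one by an arbitrarily small amount. On a single fixed network, the halting problem reduces to deciding whether the rule is optimal from a given initial state. This holds for every finite horizon and every bounded positive kernel. The perturbation can be so small that the adversary can afford any $\ell-1$ links and no $\ell+1$ links. The proof does need the perturbation, and it does not settle the case of exactly equal costs.

Undecidability is known for boundedness of switched linear systems, in discrete time [6] and in continuous time [7]. Those results concern unbounded time, and their questions reduce to an eigenvalue test when the matrices are symmetric, as ours are. Over bounded time, reachability is undecidable for certain hybrid automata with guards [8]. For continuous-time Markov decision processes it is decidable under Schanuel's conjecture [9]. Our system has no guards or resets, and every mode is a symmetric averaging flow.

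The proof passes through an undecidable inequality between iterated integrals. Seki [10] proved a related result for subword counts, which are integers to begin with. Recovering integers from continuous quantities is an idea we take from Hatami and Norine [11], although our device, a winding number, is different.

In Attack II, the adversary adds a signal of bounded power. The case where its energy is also scarce was left open in [3]. We prove that an iteration reaches the global optimum up to relative error $\ln(nTP_{\max}/E_{\max})/(2N)$ in $N$ steps. The iteration is a nonlinear power method in the sense of Boyd [12], and its analysis adapts Arimoto's relative-entropy argument [13].

Section II treats Attack I, Section III treats Attack II, and Section IV concludes.

## II. Attack I: Breaking Links under a Budget

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph on $n$ nodes, with weights $a_{ij}=a_{ji}>0$. For $S\subseteq\mathcal E$, let $L_S$ be the Laplacian of the links in $S$. The power dissipated in $S$ is
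$$x^TL_Sx=\sum_{(i,j)\in S}a_{ij}(x_i-x_j)^2 .$$
Each link $e$ has a cost $c_e>0$, and $S$ is *affordable* if $\sum_{e\in S}c_e\le\ell$. A *strategy* is a measurable map $u$ from $[0,T]$ to the affordable sets. With $A_S=-L_{\mathcal E\setminus S}$, the adversary maximizes
$$J(u)=\int_0^Tk(t)\,|x(t)-\bar x|^2dt,\qquad \dot x=A_{u(t)}x,\quad x(0)=x_0 .$$
Here $\bar x=\mathbf 1\mathbf 1^Tx_0/n$. Throughout, the kernel $k$ is measurable, positive, and bounded, and $K(t)=\int_t^Tk(s)\,ds$.

A strategy is *stationary* if it is constant. It is *potential-theoretic* if, for almost every $t$, the set $u(t)$ maximizes $x(t)^TL_Sx(t)$ among affordable sets. When all $c_e=1$, these are the problem and the rule of [3].

**Theorem 1.** *Let $\mathcal K$ be a recursively enumerable set of positive integers. There are a connected graph $\mathcal G$ and an integer $\ell$, depending only on $\mathcal K$, with the following property.*

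*For every $\delta>0$, horizon $T>0$, and kernel $k$, there exist positive rational weights, rational costs in $(1-\delta,1+\delta)$, a stationary strategy $u^0$, and integer vectors $\xi_0,\xi_1,\xi_2$ such that, for every integer $\nu\ge1$ and $x_0=\xi_0+\nu\xi_1+\nu^2\xi_2$:*

*(i) The strategy $u^0$ is potential-theoretic, and no stationary or potential-theoretic strategy has larger utility.*

*(ii) If $\nu\notin\mathcal K$, then $u^0$ is the unique optimal strategy, up to null sets of times.*

*(iii) If $\nu\in\mathcal K$, then some strategy with finitely many switches has larger utility than $u^0$.*

We first encode $\mathcal K$ in an inequality between iterated integrals. We then make that inequality govern optimality in a symmetric switched system, and finally embed the system in a network.

A *path* over a finite alphabet $\Sigma$ is a family $v=(v_i)_{i\in\Sigma}$ of measurable $\{0,1\}$-valued functions on a compact interval, with $\sum_iv_i\le1$. For a word $w=w_1\cdots w_d$, put
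$$\mathcal I_w(v)=\int_{t_1<\dots<t_d}v_{w_1}(t_1)\cdots v_{w_d}(t_d)\,dt_1\cdots dt_d .$$
The *length* of $v$ is $\sum_i\mathcal I_i(v)$. Splitting the domain of integration by the order of the variables gives the classical shuffle identity: $\mathcal I_w\mathcal I_{w'}$ is a sum of iterated integrals over words with $|w|+|w'|$ letters.

**Lemma 1.** *There are $\Sigma$, $d\ge1$, and rationals $\gamma_{a,w}$ such that*
$$\Phi_\nu(v)=\sum_{a=0}^2\sum_{|w|=d}\nu^a\gamma_{a,w}\,\mathcal I_w(v)$$
*has the following properties for integers $\nu\ge1$. It is nonpositive on constant paths. If $\nu\notin\mathcal K$, it is nonpositive on all paths. If $\nu\in\mathcal K$, it is positive on some piecewise constant path on $[0,1]$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is $F\in\mathbb Z[y_0,\dots,y_s]$ such that $\nu\in\mathcal K$ exactly when $F$ has an integer zero with $y_0=\nu$. Let $g\ge1$ bound the degree of $F$.

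Take one letter $\bullet$ and, for each $j=0,\dots,s$, four further letters. These move a point $(X_j,Y_j)$, initially at the origin, right, left, up, or down at unit speed. For a path of length one, put $\rho=\mathcal I_\bullet$, $Z_j=\int X_j\,dY_j$, and
$$D=\sum_j\Big[X_j(\mathrm{end})^2+\int Y_j^2(\rho-Y_j)^2\,|dX_j|+\int X_j^2(\rho-X_j)^2\,|dY_j|\Big].$$
For a large integer $C$, define
$$\Psi_\nu=\rho^{4g+2}\Big[\tfrac14-F(Z/\rho^2)^2-(Z_0/\rho^2-\nu)^2\Big]-C^2D .$$
The first term is a polynomial in $\rho$ and $Z$ that is divisible by $\rho$. By the shuffle identity, $\Psi_\nu$ is a linear combination of iterated integrals. Multiplying its terms by powers of the length gives a homogeneous combination $\Phi_\nu$, of some degree $d$, that equals $\Psi_\nu$ on paths of length one. Rescaling time preserves the sign of $\Phi_\nu$, and $\Phi_\nu$ vanishes at length zero. It therefore suffices to study $\Psi_\nu$.

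On a constant path, either $\rho=0$ or $Z=0$, and so $\Psi_\nu\le0$.

If $F(y)=0$ with $y_0=\nu$, take $\rho=1/(1+4\sum_j|y_j|)$. Use $\bullet$ for time $\rho$, and then wind each $(X_j,Y_j)$ around the square $[0,\rho]^2$ with winding number $y_j$. This gives $D=0$ and $Z=\rho^2y$, so $\Psi_\nu>0$.

Conversely, suppose $\Psi_\nu>0$. Then $\rho>0$, and $\Theta=Z/\rho^2$ satisfies
$$|F(\Theta)|<\tfrac12,\qquad|\Theta_0-\nu|<\tfrac12,\qquad\sqrt D<\rho^{2g+1}/(2C).\tag{1}$$
Fix $j$. Write $\alpha=X_j/\rho$, $\beta=Y_j/\rho$, and
$$H(t)=\exp\Big(-2\pi\mathrm i\int^t\alpha\,d\beta\Big)\big(1-\alpha+\alpha e^{2\pi\mathrm i\beta}\big).$$
The function $H$ starts at $1$ and ends within $2|\alpha(\mathrm{end})|$ of $e^{-2\pi\mathrm i\Theta_j}$. Differentiation gives
$$|dH|=|e^{2\pi\mathrm i\beta}-1|\,\big|d\alpha+2\pi\mathrm i\,\alpha(1-\alpha)\,d\beta\big|\le4\pi\big(|\beta(1-\beta)||d\alpha|+|\alpha(1-\alpha)||d\beta|\big).$$
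By the Cauchy–Schwarz inequality and $\rho\le1$,
$$4\operatorname{dist}(\Theta_j,\mathbb Z)\le|e^{2\pi\mathrm i\Theta_j}-1|\le(2+4\pi)\rho^{-3}\sqrt D .$$
Hence some integer vector $y$ has $\|\Theta-y\|_\infty\le2\rho^{2g-2}/C$.

We also have $\|\Theta\|_\infty\le\rho^{-2}$. On the cube of radius $2\rho^{-2}$, the polynomial $F$ has Lipschitz constant at most $C_F\rho^{2-2g}$, where $C_F$ depends only on $F$. Choose $C\ge4\max(1,C_F)$. Then (1) gives $|F(y)|<1$ and $|y_0-\nu|<1$, so $\nu\in\mathcal K$. ∎

We compare strategies by means of a standard identity.

**Lemma 2.** *Let $\dot x=A(t)x$ and $\dot{\tilde x}=\tilde A(t)\tilde x$ have the same initial state. Let $\tilde U$ be the transition matrix of $\tilde A$, and $P(t)=\int_t^Tk(s)\tilde U(s,t)^T\tilde U(s,t)\,ds$. Then*
$$\int_0^Tk\,(|x|^2-|\tilde x|^2)\,dt=2\int_0^Tx^TP\,(A-\tilde A)\,x\,dt .$$

*Proof.* Integrate $\frac d{dt}x^TPx=-k|x|^2+2x^TP(A-\tilde A)x$ over $[0,T]$. ∎

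Add a letter $*$ to $\Sigma$, and identify $\Sigma\cup\{*\}$ with $\{1,\dots,r\}$. For a measurable $\sigma:[0,T]\to\{0,\dots,r\}$, let $v_i$ be the indicator of $\{\sigma=i\}$, and let $v=(v_i)_{i\in\Sigma}$. Consider
$$\dot z=(-\Lambda+\epsilon B_{\sigma(t)})z,\qquad z(0)=\sum_{a=0}^2\nu^{a-2}z_a,\qquad\hat J(\sigma)=\int_0^Tk\,|z|^2dt,\tag{2}$$
where $B_0=0$. Call $\sigma$ *greedy* if $\sigma(t)$ maximizes $z(t)^TB_iz(t)$ over $i$ for almost every $t$.

**Lemma 3.** *There are a diagonal matrix $\Lambda\ge0$ and symmetric matrices $B_1,\dots,B_r$, all rational and depending only on $\mathcal K$, with the following property. For every $T$ and $k$, and all sufficiently small $\epsilon>0$, there are rational vectors $z_0,z_1,z_2$ such that, for every integer $\nu\ge1$, we have $z(0)\ne0$ and:*

*(a) The signal $\sigma\equiv0$ is greedy.*

*(b) If $\sigma$ is greedy, or if $\Phi_\nu\le0$ on every restriction of $v$ to a subinterval, then $\hat J(\sigma)\le\hat J(0)$. Equality requires $\sigma=0$ almost everywhere.*

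*(c) If $\nu\in\mathcal K$, then $\hat J(\sigma)>\hat J(0)$ for some piecewise constant $\sigma$.*

*Proof.* The system is a direct sum of three blocks. The *readout* block produces $\Phi_\nu$, up to errors. The *toll* and *brake* blocks produce losses that dominate those errors. By Lemma 2, each block contributes
$$2\epsilon\int_0^Tz^TP(t)B_{\sigma(t)}z\,dt,\qquad P(t)=\int_t^Tk(s)e^{-2\Lambda(s-t)}ds,\tag{3}$$
to $\hat J(\sigma)-\hat J(0)$. Note that $\|P(t)\|\le K(t)$. Put
$$N=2d,\qquad V(t)=\int_0^tv_*,\qquad U=\int_{\{\sigma\ne0\}}K(t)\,t^N\,dt .$$
All constants below are independent of $\sigma$ and $\nu$.

Let $\Lambda_N=\operatorname{diag}(0,1,\dots,N)$, and let $\zeta^0(t)$ have entries $(-1)^j\binom Nje^{-jt}$ for $j=0,\dots,N$. Then $\dot\zeta^0=-\Lambda_N\zeta^0$, and
$$y^0(t):=\mathbf 1^T\zeta^0=(1-e^{-t})^N,\qquad\pi^0(t):=\mathbf 1^TP\zeta^0=\int_t^Tk(s)\,y^0(2s-t)\,ds .$$
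Since $y^0$ is increasing, $\pi^0(t)\ge c_0K(t)$ with $c_0=K(0)^{-1}\int_0^Tky^0>0$. Since $k$ is bounded, $\pi^0$ is Lipschitz.

*Toll block.* Take $\Lambda=\Lambda_N$, initial state $\zeta^0(0)$, and $B_i=-\mathbf 1\mathbf 1^T$ for all $i\ne0$. We have
$$|z(t)-\zeta^0(t)|\le\epsilon\sqrt{N+1}\int_0^t|\mathbf 1^Tz| .$$
Gronwall's inequality gives $|z(t)-\zeta^0(t)|\le C\epsilon y^0(t)$, with $C$ independent of $\epsilon\le1$. Fix $\epsilon$ so small that $\mathbf 1^Tz$ and $\mathbf 1^TPz$ are within a factor two of $y^0$ and $\pi^0$. From now on, constants may depend on $\epsilon$. By (3), the contribution of this block satisfies
$$-CU\le\Delta_{\rm toll}\le-cU.\tag{4}$$

*Brake block.* Use coordinates $(g,\zeta_1,\zeta_2)$, with
$$\Lambda=\operatorname{diag}(0,0,1),\qquad B_*=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad B_i=0\quad(i\in\Sigma).$$
The initial state is $(0,1-R,R)$. With $y=\zeta_1+\zeta_2$, we have $\dot g=\epsilon v_*y$ and $z^TPB_*z=g\chi$, where $\chi=Ky+P_{22}\zeta_1+P_{33}\zeta_2$. Choose an integer $R$ so large that
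$$\chi(0)=2K(0)-R\int_0^Tk(s)(1-e^{-2s})\,ds<0 .$$
The functions $y$ and $\chi$ are Lipschitz, uniformly in $\sigma$. So there is $t_0\in(0,T)$ such that $\frac12\le y\le2$ and $\chi\le\chi(0)/2$ on $[0,t_0]$. On that interval, $\frac\epsilon2V(t)\le g(t)\le2\epsilon V(t)$.

Write $V_0=V(t_0)$, so that $\int_0^{t_0}v_*V=V_0^2/2$. In any block, the part of (3) over $[t_0,T]$ is $O(U)$. Hence
$$-C(V_0^2+U)\le\Delta_{\rm brake}\le-cV_0^2+CU.\tag{5}$$

*Readout block.* This is a symmetrized form of the usual bilinear realization of iterated integrals [15]. Take orthonormal vectors $f_0,f_1,f_2$ and $e_w$, where $w$ ranges over words in $\Sigma$ with $1\le|w|\le d$. Let $\Lambda$ vanish on these vectors. Add an orthogonal copy of $\mathbb R^{N+1}$ on which $\Lambda=\Lambda_N$, and let $e_\emptyset$ be its all-ones vector. Set $B_i=M_i+M_i^T$, where
$$M_*=\sum_a\sum_{|w|=d}\gamma_{a,w}\,e_wf_a^T,\qquad M_i=\sum_{|w|<d}e_we_{iw}^T\quad(i\in\Sigma).$$
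The initial state is $f+\zeta^0(0)$, with $f=\sum_a\nu^{a-2}f_a$. Write $\gamma_w=\sum_a\nu^{a-2}\gamma_{a,w}$.

For $i\in\Sigma$, we have $B_if=0$ and $B_i\zeta^0=y^0e_i$. Also $B_*\zeta^0=0$. Variation of constants therefore gives $z(t)=f+\zeta^0(t)+O(V(t)+t^N)$. For $i\in\Sigma$, it follows that
$$z^TB_*z=O(V(t)+t^N),\qquad z^TB_iz=O\big((V(t)+t^N)^2\big),\tag{6}$$
$$z^TPB_*z=K\,z^TB_*z,\qquad z^TPB_iz=\pi^0(t)\,e_i^Tz+O\big((V(t)+t^N)^2\big).\tag{7}$$

We next compute $e_i^Tz$. The solution starting from $\zeta^0(0)$ contributes $O(t^N)$. Expand the solution starting from $f$ in powers of $\epsilon$. Assign level $0$ to the $f_a$, level $d+1-|w|$ to $e_w$, and level $d+1$ to $\mathbb R^{N+1}$. Each factor $B_\sigma$ changes the level by one, $\Lambda$ preserves it, and the first factor must be $B_*$. Reaching $e_i$ thus takes at least $d$ factors, and with exactly $d$ factors the level must rise at every step. The term with $j$ factors has norm at most $C^jV(t)t^{j-1}/(j-1)!$. Therefore
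$$e_i^Tz(t)=\epsilon^d\sum_{|w|=d-1}\gamma_{wi}\,\mathcal I_{*w}(t)+O\big(V(t)t^d+t^N\big),$$
where $\mathcal I_{*w}(t)$ is taken over $[0,t]$.

Insert this into (7). Replacing $\pi^0(t)$ by $\pi^0(0)$ in the leading term costs another $O(V(t)t^d)$. Since $V(t)t^d\le V(t)^2+t^N$, integration in (3) yields
$$\Delta_{\rm read}=\Gamma+O(V_0^2+U),\qquad\Gamma=\frac{2\epsilon^{d+1}\pi^0(0)}{\nu^2}\int_0^{t_0}v_*(s)\,\Phi_\nu\big(v|_{[s,t_0]}\big)\,ds.\tag{8}$$

*Assembly.* Multiply the initial state of the brake block by a large integer $R_1$. Then multiply that of the toll block by an integer $R_2$, large in terms of $R_1$. By (4), (5), and (8),
$$\Gamma-C(V_0^2+U)\le\hat J(\sigma)-\hat J(0)\le\Gamma-U.\tag{9}$$

Along the trajectory of $\sigma\equiv0$, we have $z^TB_iz=-R_2^2\,y^0(t)^2\le0$ for all $i\ne0$. This proves (a).

For (b), it suffices by (9) to show that $\Gamma\le0$. Under the hypothesis on $\Phi_\nu$, this is immediate. Suppose instead that $\sigma$ is greedy, and take $0<t\le t_0$ and $i\in\Sigma$. For large $R_1$ and $R_2$, estimate (6) gives two cases.

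- If $V(t)\le t^N$, then $z^TB_iz\le(C-cR_2^2)\,t^{2N}<0=z^TB_0z$.
- If $V(t)>t^N$, then $z^T(B_*-B_i)z\ge(\epsilon R_1^2/2-C)\,V(t)>0$.

So a greedy signal uses no letter of $\Sigma$ before $t_0$, and $\Gamma=0$.

For (c), take a small $h>0$. Use $*$ for time $h^{d+1/2}$, then the positive path of Lemma 1 compressed to duration $h$, and then $0$. Now $\Gamma$ is a positive multiple of $h^{2d+1/2}$, while $V_0^2+U=O(h^{2d+1})$. The lower bound in (9) is positive once $h$ is small enough in terms of $\nu$. ∎

*Proof of Theorem 1.* Let $q$ be the size of the matrices in Lemma 3. Put
$$B_{r+1}=-\sum_{i=0}^rB_i,\qquad m=2r+4,\qquad n_0=qm,\qquad M=2n_0(q+1),\qquad\ell=(r+1)M .$$
The network will carry a large potential $\phi$ and a small copy of (2). The potential forces the adversary to choose among a few sets of links, and those sets realize the matrices $B_i$.

**Step 1: The network.** For $i=0,\dots,r$, we will choose rationals $h_i\in(1,3)$ near $1+1/q$. We will also choose positive rationals $\theta_{i1},\dots,\theta_{iM}$, near $1/M$ and summing to one. Put
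$$\beta_i=\frac{h_i-1}{h_i+1}\quad(i\le r),\qquad\beta^\circ=\frac1{2q+1},\qquad\beta_{r+1}=\frac{\beta^\circ}2 .$$
The nodes, and the values of $\phi$ on them, are:

- *core nodes* $(s,j,b)\in\{\pm1\}\times\{1,\dots,q\}\times\mathbb Z_m$, with $\phi=s$;
- *terminals* $t_i^\pm$ for $i\le r$, with $\phi=\pm h_i$;
- the interior nodes of an $M$-link path from $t_i^+$ to $t_i^-$, for each $i\le r$, where $\phi$ drops by $2h_i\theta_{il}$ across the $l$th link;
- $H$ *hubs*, with $\phi=0$;
- one further node, whose value makes $\mathbf 1^T\phi=0$.

Let $\eta$ and $\epsilon\le\eta^2$ be small positive rationals, and let $\lambda=2\eta n_0$. There are five kinds of links.

- *Rungs of type $i$*, for $0\le i\le r+1$, join $(+1,j,b)$ to $(-1,j',b')$ whenever $b'-b\in\{2i,2i+1\}$. Their weights are
$$\frac{\eta\beta_i}{2q}-\frac\epsilon2(-1)^{b'-b}(B_i)_{jj'} .$$
- *Spokes of type $i$*, for $i\le r$, join $t_i^\pm$ to every core node with $s=\pm1$. They have weight $\eta(1-\beta_i)$.
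- *Path $i$* joins $t_i^+$ to $t_i^-$. Its $l$th link has weight $\eta n_0\beta_i/(h_i\theta_{il})$.
- *Fiber links* join $(s,j,b)$ to $(s,j,b')$ for $b\ne b'$. They have weight $\Lambda_{jj}/m$, and are omitted if this is zero.
- *Hub links* join each hub to each non-hub node $p$, with weight $(\lambda-\lambda_p)/H$. Here $\lambda_p$ equals $2\eta\beta_{r+1}$ at core nodes, $2\eta n_0\beta_i/h_i$ at $t_i^\pm$, and zero elsewhere.

The graph is simple and connected, and all weights are positive for small $\eta$. For $i\le r$, the rungs and spokes of type $i$ form *bundle $i$*, which has $M$ links. Links in bundles and paths are called *active*. Let $S_i$ consist of bundle $i$ and all paths except path $i$. Let $S_\circ$ consist of all paths. We call $S_0,\dots,S_r,S_\circ$ the *tight* sets.

**Step 2: Dynamics under tight sets.** For $z\in\mathbb R^q$, let $Ez$ equal $(-1)^bz_j$ at $(s,j,b)$ and vanish off the core. Then $Ez$ is orthogonal to $\mathbf 1$ and to $\phi$, and $|Ez|^2=2m|z|^2$.

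The type-$i$ rungs at a core node have total weight $\eta\beta_i$, and $(1-\beta_i)(h_i-1)=2\beta_i$ for $i\le r$. Hence the Laplacians of bundle $i$ and path $i$ map $\phi$ to the same vector, namely $\pm2\eta n_0\beta_i$ at $t_i^\pm$ and zero elsewhere. The Laplacian of the type-$(r+1)$ rungs maps $\phi$ to $2\eta\beta_{r+1}\phi$ on the core, and that of the fiber links annihilates $\phi$.

Each family of links also preserves the range of $E$. Its Laplacian acts on $z$ as follows.

| Links | Action on $z$ |
|---|---|
| bundle $i$ | $\eta I+\epsilon B_i$ |
| path $i$ | $0$ |
| rungs of type $r+1$ | $\eta\beta_{r+1}I+\epsilon B_{r+1}$ |
| fiber links | $\Lambda$ |
| hub links | $(\lambda-2\eta\beta_{r+1})I$ |

A tight set leaves exactly one of bundle $i$ and path $i$ unbroken, for every $i$. Put $\mu=\lambda+\eta(r-\beta_{r+1})$. Since $\sum_{i=0}^{r+1}B_i=0$ and $\sum_p(\lambda-\lambda_p)\phi_p=0$, we obtain
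$$\begin{aligned}A_S\phi&=-\lambda\phi\quad\text{for all tight }S,\\A_{S_i}E&=E(-\Lambda-\mu I+\epsilon B_i),\\A_{S_\circ}E&=E(-\Lambda-\mu I-\eta I).\end{aligned}\tag{10}$$

**Step 3: The costs.** Let $\omega_e$ be the power that $\phi$ dissipates in link $e$ when $\epsilon=0$, divided by $2\eta\beta^\circ/q$. It does not depend on $\eta$. At the point $h_i=1+1/q$, $\theta_{il}=1/M$, every active link has $\omega_e=1$. Every other link has $\omega_e\le\frac12$ once $H$ is large. Since $|\phi_p|\le3\ell$ at every node, $H$ can be fixed in terms of $\mathcal K$ alone. All tight sets have the same total $\omega(S)$, which we call $W$.

Consider a set $S$ of active links. Suppose that, of type $i$, it contains $a_i$ spokes, $b_i$ rungs, and the path links indexed by $F_i$. The equation $\omega(S)=W$ reads
$$\sum_{i=0}^r\beta_i\Big[a_i(h_i-1)+\frac{b_i}q+2n_0h_i\Big(\sum_{l\in F_i}\theta_{il}-1\Big)\Big]=0.\tag{11}$$
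Suppose (11) holds as an identity of rational functions in the parameters, subject to $\sum_l\theta_{il}=1$. Setting all but one of the $h_i$ equal to one shows that each bracket vanishes identically. This forces $F_i$ to be full or empty. If it is full, then $a_i=b_i=0$. If it is empty, then $a_i=2n_0$ and $b_i=2qn_0$. Thus $S$ consists, for each $i$, of either bundle $i$ or path $i$.

Each of the finitely many other sets gives a nontrivial equation. Choose rational parameters near the stated point that satisfy none of these equations.

Next choose a rational $\tau\in(0,1/(2M))$ such that no set has $\omega(S)\in(W,W+M\tau]$. Define
$$c_e=\frac{\ell\,\hat c_e}{W+M\tau},\qquad\hat c_e=\begin{cases}\omega_e&\text{on paths},\\\omega_e+\tau&\text{on bundles},\\1&\text{elsewhere}.\end{cases}$$
If the parameters are close enough to the stated point and $\tau$ is small, then all $c_e\in(1-\delta,1+\delta)$.

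A set is affordable exactly when $\hat c(S)\le W+M\tau$. If an affordable set contains an inactive link, then $\omega(S)\le\hat c(S)-\frac12<W$. Otherwise $\omega(S)\le W$, by the choice of $\tau$. In the case of equality, $S$ selects a bundle or a path for each $i$, and the surcharge $\tau$ permits at most one bundle. So *the tight sets are exactly the affordable maximizers of $\omega$.*

**Step 4: Other sets are never useful.** Suppose $\mathbf 1^Tx_0=0$ and $|x_0-\phi|\le\eta$. In this step, constants do not depend on $\eta$ or $\epsilon$. For affordable $S$, put $\Delta_S=L_S-L_{S_0}=A_S-A_{S_0}$.

The potential $\phi$ is constant on each fiber, and all other weights are $O(\eta)$. Thus $\|\Delta_S\|\le C$ and $|\Delta_S\phi|\le C\eta$. If $S$ is not tight, Step 3 gives $\phi^T\Delta_S\phi\le-c\eta+C\eta^2$. Averaging flows are contractions, so variation of constants shows that every strategy has
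$$x(t)=e^{-\lambda t}\phi+O(\eta).$$

Given $u$, let $\tilde u$ replace each non-tight set by $S_0$. Apply Lemma 2 with $\tilde A=A_{\tilde u}$. By (10), $P(t)\phi=\kappa(t)\phi$ with $\kappa(t)\ge e^{-2\lambda T}K(t)$. Also $\|P(t)\|\le K(t)$. For non-tight $S$, we get
$$x^TP\Delta_Sx=e^{-2\lambda t}\kappa\,\phi^T\Delta_S\phi+O(K\eta^2)\le K(t)\,(-c'\eta+C'\eta^2).$$
The same calculation with the identity in place of $P$ gives $x^T\Delta_Sx\le-c'\eta+C'\eta^2$.

Fix $\eta$ so small that these bounds are negative. Then $J(u)\le J(\tilde u)$, strictly unless $u=\tilde u$ almost everywhere. Moreover, only tight sets can maximize the dissipated power.

**Step 5: The reduction.** Apply Lemma 3 with the kernel $k(t)e^{-2\mu t}$ and a sufficiently small rational $\epsilon\le\eta^2$. The initial states in (2) are bounded uniformly in $\nu$. So, for a small rational $\alpha>0$, the state
$$x_0=\phi+\alpha Ez(0)$$
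meets the hypotheses of Step 4 for every $\nu$.

A strategy that uses only tight sets defines a signal $\sigma$, by reading $S_i$ as $i$ and $S_\circ$ as $0$. Let $\varrho(t)$ be the time spent in $S_\circ$ before $t$. By (10),
$$x(t)=e^{-\lambda t}\phi+\alpha e^{-\mu t-\eta\varrho(t)}Ez(t).$$
Replacing $S_\circ$ by $S_0$ therefore increases $J$ strictly, unless $\varrho\equiv0$. When $\varrho\equiv0$, the utility is a constant plus $2m\alpha^2\hat J(\sigma)$.

The power dissipated in $S_i$ exceeds that in $S_\circ$ by a positive multiple, independent of $i$, of $\eta|z|^2+\epsilon z^TB_iz$. In particular $S_0$ always dissipates more than $S_\circ$. So the potential-theoretic strategies are exactly the strategies $u=S_\sigma$ with $\sigma$ greedy.

Neither replacement adds switches, so stationary strategies give constant signals. Statements (i)–(iii) now follow from Lemmas 1 and 3. Finally, scaling $x_0$ changes neither the ranking of strategies nor which of them are potential-theoretic. Multiplying $x_0$ by $\nu^2$ and by a fixed common denominator puts it in the required form. ∎

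**Corollary 1.** *Fix $\delta>0$, $T>0$, and a kernel $k$. There is a network, with rational weights, rational costs in $(1-\delta,1+\delta)$, and an integer budget, for which no algorithm decides from $x_0\in\mathbb Z^n$ whether some potential-theoretic strategy is optimal. The same holds for stationary strategies. Moreover, among initial states from which finitely many switches suffice to beat every stationary strategy, the number of switches needed has no computable bound in terms of $x_0$.*

*Proof.* Take $\mathcal K$ to be the halting set. The first two claims follow from Theorem 1.

For the last, suppose a computable bound exists. By Steps 4 and 5 and Lemma 3(b), $\nu\in\mathcal K$ would hold exactly when $\Phi_\nu>0$ on a path with a computably bounded number of pieces. For each sequence of letters, $\Phi_\nu$ is a rational polynomial in the durations of the pieces. Tarski's decision procedure for the real field [16] would then decide $\mathcal K$, which is impossible. ∎

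**Remark 1.** The budget $\ell$ does not depend on $\delta$. For $\delta<1/(\ell+1)$, the adversary's action set therefore lies between those of [3] for budgets $\ell-1$ and $\ell$. We cannot pass to $\delta=0$, because all sets of $\ell$ links then become affordable.

**Remark 2.** It was observed in [3] that the initial states from which a given stationary strategy is optimal form a cone. On the networks of Theorem 1, such a cone contains the point $\xi_0+\nu\xi_1+\nu^2\xi_2$ exactly when $\nu\notin\mathcal K$. If $\mathcal K$ is neither finite nor cofinite, the cone is therefore not semialgebraic.

## III. Attack II: Injecting a Signal of Limited Power and Energy

Now no links are broken. The dynamics are $\dot x=Ax+u$ with $A=-L_{\mathcal E}$, and the utility $J$ is as before. The adversary chooses a measurable signal from
$$\mathcal U=\Big\{u:\ |u(t)|^2\le P_{\max},\ \int_0^T|u|^2\le E_{\max}\Big\},\qquad0<E_{\max}\le TP_{\max}.$$

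We work in an orthonormal eigenbasis of $A$, with eigenvalues $-\lambda_i$. Orient it so that the coordinates $b_i$ of $x_0-\bar x$ are nonnegative. In $L^2([0,T];\mathbb R^n)$,
$$J(u)=J(0)+2\langle g,u\rangle+\langle u,Qu\rangle .$$
The positive semidefinite operator $Q$ acts on coordinate $i$ through the kernel $Q_i$, where
$$Q_i(t,s)=\int_{\max(t,s)}^Tk(\tau)e^{-\lambda_i(2\tau-t-s)}d\tau,\qquad g_i(t)=b_iQ_i(t,0).$$

For a nonzero $u\ge0$, the function $p=g+Qu$ is half the co-state, and it does not vanish on $[0,T)$. Define
$$\mathcal T(u)=\frac p\theta,\qquad\theta(t)=\max\Big\{\frac{|p(t)|}{\sqrt{P_{\max}}},\ \vartheta\Big\},$$
where $\vartheta\ge0$ is the least number that makes the energy of $p/\theta$ equal to $E_{\max}$. The signal $\mathcal T(u)$ points along the co-state, and it uses full power where the co-state is large.

**Theorem 2.** *The maximum $J^\star$ of $J$ over $\mathcal U$ is attained at a nonnegative fixed point of $\mathcal T$. Let every coordinate of $u^{(0)}$ equal $\sqrt{E_{\max}/(nT)}$, and let $u^{(N+1)}=\mathcal T(u^{(N)})$. Then, for $N\ge1$,*
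$$J^\star-J(u^{(N)})\le\frac{\ln(nTP_{\max}/E_{\max})}{2N}\,\big(J^\star-J(0)\big).$$

*Proof.* Write $u^+=\mathcal T(u)$. This signal has energy $E_{\max}$, and it has full power wherever $\theta>\vartheta$. Hence
$$\int\theta|u'|^2\le\int\theta|u^+|^2=\langle p,u^+\rangle\qquad\text{for all }u'\in\mathcal U.\tag{12}$$
By convexity of $J$ and (12), for $u\in\mathcal U$,
$$J(u^+)-J(u)\ge2\langle p,u^+-u\rangle\ge\int\theta\,|u^+-u|^2.\tag{13}$$

The set $\mathcal U$ is weakly compact and $Q$ is compact, so a maximizer $w$ exists. Taking absolute values of coordinates does not decrease $J$, so we may assume $w\ge0$. Since $J(u^{(0)})>J(0)$, we have $w\ne0$. By (13), $w$ is a fixed point. Write $p^\star=g+Qw=\theta^\star w$.

Each $w_i$ is either zero, in which case $g_i=0$, or positive on $[0,T)$. Sums below run over the positive coordinates. Define
$$D(u)=\sum_i\int\theta^\star w_i^2\ln\frac{w_i}{u_i}.$$
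We have $cK(t)K(s)\le Q_i(t,s)\le\min\{K(t),K(s)\}$. So every nonzero co-state coordinate, of $w$ or of an iterate, is comparable to $K$. All logarithms below are then $O(1+|\ln K|)$, and they carry weights $O(K)$, so the integrals converge.

Let $u$ be an iterate. Concavity of the logarithm gives
$$p_i^\star\ln\frac{p_i}{p_i^\star}\ge Q_i\Big(w_i\ln\frac{u_i}{w_i}\Big).$$
Multiply by $w_i$, integrate, and sum. Using the symmetry of $Q_i$ and $Q_iw_i=\theta^\star w_i-g_i$, we obtain
$$D(u)-D(u^+)\ge-\int\theta^\star|w|^2\ln\frac\theta{\theta^\star}-\sum_i\int g_iw_i\ln\frac{u_i}{w_i}.$$
Apply $\ln a\le a-1$ and (12), then positive semidefiniteness of $Q$, and then (13):
$$\begin{aligned}D(u)-D(u^+)&\ge\langle p^\star,w\rangle-\langle p,u^+\rangle+\langle g,w-u\rangle\\&=J^\star-J(0)-\langle g,u+u^+\rangle-\langle u^+,Qu\rangle\\&\ge J^\star-\tfrac12\big(J(u)+J(u^+)\big)\ \ge\ J^\star-J(u^+).\end{aligned}$$

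By $\ln a\ge1-1/a$ and (12) applied at $w$, we have $2D(u)\ge\int\theta^\star(|w|^2-|u|^2)\ge0$. Summing over the first $N$ iterations and using (13) gives
$$N\big(J^\star-J(u^{(N)})\big)\le D(u^{(0)}).$$
Finally, $w_i^2\le P_{\max}$ implies $D(u^{(0)})\le\frac12\ln(nTP_{\max}/E_{\max})\,\langle p^\star,w\rangle$, and $\langle p^\star,w\rangle\le J^\star-J(0)$. ∎

**Remark 3.** When $E_{\max}=TP_{\max}$, the map $\mathcal T$ is the co-state iteration of [3]. The uniqueness of the fixed point asserted there does not hold. If $x_0=\bar x$, every constant full-power signal along an eigenvector of $A$ is a fixed point of that iteration, and only those along $\pm\mathbf 1$ are optimal. The positive initialization in Theorem 2 is what selects the global optimum.

## IV. Conclusion

We have shown that exact optimality of a link-breaking attack is undecidable on a fixed network and a fixed finite horizon, even when all link costs are arbitrarily close to one. In that setting, no computable criterion tells when the potential-theoretic rule is optimal. Signal injection behaves differently: under power and energy limits, a simple iteration approaches the optimal utility at a relative rate that does not depend on the link weights.

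Our networks are very large, and Theorem 1 concerns exact optimality and not approximation. It would be interesting to know whether optimality is decidable when all link costs are exactly equal.
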